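# Policy graph backup in continuous POMDPs: A short convergence proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized policy graph algorithm of Bai, Hsu and Lee (2014) solves partially observable Markov decision processes (POMDPs) with continuous states and observations by Monte Carlo sampling. Its error bound was proved by uniform convergence over all observations, using covering numbers and a theorem of Haussler. This paper gives an elementary proof that needs no uniform convergence. One short lemma, derived from the inequalities of Hoeffding and Jensen, controls both sampling stages of a backup. We obtain the same error bound from smaller sample sizes, with no covering number. The proof also accounts for the error of the inner simulations, which the original analysis sets aside.

**Keywords**

Continuous POMDPs, policy graphs, Monte Carlo backup, sample complexity

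## 1. Introduction

A robot with noisy sensors must plan for observations that it has not yet received. When these form a continuum, a finite computation has to prescribe a response to infinitely many of them. Bai, Hsu and Lee (2014), hereafter BHL, meet this need with the *generalized policy graph* (GPG), a controller whose transitions are classifiers built from sampled states. Their main result, Theorem 5.3, bounds the gap between the value of the computed GPG and the optimal value. Our aim is a simpler proof of that theorem.

The difficulty is that a single sample of states must serve every observation. BHL show that, with high probability, the sample is accurate for all observations at once. This takes a uniform convergence theorem (Haussler, 1992) and a comparison between the covering numbers of two function classes.

The value of a policy, however, depends only on the *integral* of the classifier's error over observations. So we can work at one fixed observation. There, Hoeffding's inequality shows that a node worse than the best by $\Delta$ is chosen with probability at most $e^{-\lambda\Delta^2}$, where $\lambda$ is proportional to the sample size. For the chosen node, the expectation of $e^{\lambda\Delta^2}$ is therefore at most the number of nodes. By Jensen's inequality, the same is true when $\Delta$ is replaced by its integral over observations.

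This argument replaces all of the covering machinery, and it also handles the choice of action. One consequence is that the guarantee extends to models for which no sample size satisfies the original hypothesis (Section 6.1).

## 2. Related work

The algorithm, the form of the bound, and the division of the error into classifier, action and propagation parts are due to BHL (see also the conference version, Bai et al., 2013). We know of no other proof of their theorem. It extends the analysis of Monte Carlo value iteration (Bai et al., 2010), which requires finitely many observations. Both analyses propagate errors across iterations as in point-based value iteration (Pineau et al., 2003, 2006). Our last step is a condensed form of that argument.

Sampling error in POMDPs has also been studied for other algorithms. Poupart et al. (2001) bound the loss from acting on a sampled belief when the value function is given. Lim et al. (2020, 2023) analyze likelihood-weighted tree search under a Rényi divergence condition, with no direct dependence on the size of the observation space. Their results concern finite-horizon online search and do not cover the GPG backup.

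Bounding a classifier's error at each input and then integrating is standard for plug-in rules in statistics (Devroye et al., 1996, Theorem 2.2). The closest precedents for our lemma are Audibert and Tsybakov (2007, Lemma 3.1), who derive a bound on expected excess risk from pointwise exponential inequalities, and Manski (2004), who applies Hoeffding's inequality to the chance of selecting an inferior treatment. Using the convexity of $e^{u^2}$ is likewise a familiar device for sub-Gaussian variables (van der Vaart and Wellner, 1996, Section 2.2). Our contribution is to show that these ideas suffice for the GPG theorem, with its constants intact.

## 3. Continuous POMDPs

### 3.1. The model

A POMDP has a measurable state space $S$, a finite action set $A$, an observation space $O$, and a discount factor $\gamma\in[0,1)$. The space $O$ carries a reference measure $\mathrm do$ of total mass one. In BHL, this is Lebesgue measure on a unit cube.

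Taking action $a$ in state $s$ earns the reward $R(s,a)$ and leads to a state $s'$ drawn from a kernel $T(\cdot|s,a)$. An observation is then drawn with density $Z(s',a,\cdot)$. The functions $R$ and $Z$ are measurable, with $|R|\le R_{\max}$ and $Z\le P_{\max}$.¹ Since $Z(s',a,\cdot)$ integrates to one, $P_{\max}\ge1$. We write

$$D=\frac{R_{\max}}{1-\gamma},$$

so that every *return*, or discounted sum of rewards, lies in $[-D,D]$.

### 3.2. Beliefs

A belief $b$ is a probability distribution on $S$. Write $\langle b,f\rangle=\int f\,\mathrm db$ and $R(b,a)=\langle b,R(\cdot,a)\rangle$. The distance between beliefs is

$$\|b-b'\|_1=\sup_{|f|\le1}\big(\langle b,f\rangle-\langle b',f\rangle\big),$$

which equals $\int|b(s)-b'(s)|\,\mathrm ds$ for densities.

Let $b_a$ be the distribution of the next state after action $a$. The next observation has density $p(o|b,a)=\langle b_a,Z(\cdot,a,o)\rangle$, and the posterior $b_{ao}$ is defined by

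$$p(o|b,a)\,\langle b_{ao},f\rangle=\langle b_a,Z(\cdot,a,o)f\rangle \tag{1}$$

for bounded measurable $f$. When $p(o|b,a)=0$, any product containing this factor is read as zero.

The belief space $\mathcal B$ may be any set of beliefs closed under these updates. It can be the set of all beliefs, as in BHL, or the set reachable from an initial belief.²

### 3.3. Policies

A policy $\pi$ chooses each action as a measurable function of the history. Let $\alpha_\pi(s)\in[-D,D]$ be its expected return from state $s$. The optimal value is $V^*(b)=\sup_\pi\langle b,\alpha_\pi\rangle$. If $\pi$ begins with action $a$ and continues with $\pi_o$ after observing $o$, then conditioning on the first step gives

$$\langle b,\alpha_\pi\rangle=R(b,a)+\gamma\int_O p(o|b,a)\,\langle b_{ao},\alpha_{\pi_o}\rangle\,\mathrm do. \tag{2}$$

A GPG is a finite set $G$ of nodes $v=(a,\kappa)$, where $a\in A$ and $\kappa:O\to G$ is a measurable *classifier*. Each node defines a policy: take $a$, observe $o$, and continue from $\kappa(o)$. We write $\alpha_v$ for its expected return. The value of the graph is

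$$V_G(b)=\max_{v\in G}\,\langle b,\alpha_v\rangle\le V^*(b).$$

## 4. Algorithm

### 4.1. Overview

We recall the synchronous algorithm that BHL analyze. Fix a finite nonempty set $B\subset\mathcal B$ and an initial graph $G_0$. BHL use one node for each constant-action policy, but any $G_0$ will do.

Iteration $k$ backs up $G_{k-1}$ once at every $b\in B$ and adds the resulting nodes to form $G_k$. Existing nodes are unchanged. We write $V_k=V_{G_k}$.

A backup of $G$ at $b$ seeks a node whose value at $b$ is close to

$$HV_G(b)=\max_{a\in A}Q(b,a),\qquad Q(b,a)=R(b,a)+\gamma\int_O p(o|b,a)\,V_G(b_{ao})\,\mathrm do. \tag{3}$$

### 4.2. The sampled backup

The procedure GPG-BACKUP$(G,b,M,N,K)$ has two stages.

1. *Build a classifier for each action $a$.* Draw $s_1,\dots,s_N$ from $b_a$. For each $i$ and each $v\in G$, let $\hat\alpha_{v,i}$ be the average of $K$ simulated returns of $v$ from $s_i$. Form the candidate node $v_a=(a,\kappa_a)$, where
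$$\kappa_a(o)=\arg\max_{v\in G}\sum_{i=1}^N Z(s_i,a,o)\,\hat\alpha_{v,i}. \tag{4}$$
2. *Choose an action.* For each $a$, draw $M$ states from $b$ and simulate $v_a$ once from each. Output the candidate $v_{\hat a}$ with the largest total return.

Every draw and simulation uses fresh randomness, and ties are broken in a fixed order. As in BHL's analysis, a simulation yields the full return. Section 6.2 treats simulations of finite length.

## 5. Analysis

The argument has three steps, numbered to match the corresponding theorems of BHL.

1. For each action, the sampled classifier loses little value (Theorem 5.1).
2. The choice among actions also loses little, so one backup is accurate (Theorem 5.2).
3. Accurate backups on $B$ give an accurate value function on $\mathcal B$ (Theorem 5.3).

The appendix contains the proofs. Throughout, $K\ge1$ is arbitrary, $\epsilon>0$, and $0<\tau<1$.

Let $V(b,a,o,v)=\langle b_a,Z(\cdot,a,o)\,\alpha_v\rangle$. By (1)–(3), the value lost by the classifier $\kappa_a$ is

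$$Q(b,a)-\langle b,\alpha_{v_a}\rangle=\gamma\int_O\Big(\max_{v\in G}V(b,a,o,v)-V(b,a,o,\kappa_a(o))\Big)\mathrm do\ \ge\ 0. \tag{5}$$

**Theorem 5.1.** *For any graph $G$, belief $b$ and action $a$,*

$$\Pr\big(Q(b,a)-\langle b,\alpha_{v_a}\rangle>\epsilon\big)\le|G|\exp\Big(-\frac{N\epsilon^2}{8P_{\max}^2D^2}\Big).$$

For step 2, we allot an error of $\epsilon/5$ to the classifier and $4\epsilon/5$ to the choice of action. Define

$$N_0(\epsilon,\tau)=\frac{200P_{\max}^2D^2}{\epsilon^2}\ln\frac{2|G|}{\tau},\qquad M_0(\epsilon,\tau)=\frac{25D^2}{2\epsilon^2}\ln\frac{2|A|}{\tau},$$

where $G$ is the graph being backed up.

**Theorem 5.2.** *If $N\ge N_0(\epsilon,\tau)$ and $M\ge M_0(\epsilon,\tau)$, then with probability at least $1-\tau$ the node $v$ output by* GPG-BACKUP$(G,b,M,N,K)$ *satisfies*

$$0\le HV_G(b)-\langle b,\alpha_v\rangle\le\epsilon.$$

For step 3, let $\delta_B=\sup_{b\in\mathcal B}\min_{b'\in B}\|b-b'\|_1$.

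**Theorem 5.3.** *Run $t\ge1$ synchronous iterations over $B$, with $N\ge N_0\big(\epsilon,\tau/(|B|t)\big)$ and $M\ge M_0\big(\epsilon,\tau/(|B|t)\big)$ in every backup. Then with probability at least $1-\tau$, simultaneously for all $b\in\mathcal B$,*

$$0\le V^*(b)-V_t(b)\le\frac{\epsilon}{1-\gamma}+\frac{2R_{\max}\delta_B}{(1-\gamma)^2}+\frac{2\gamma^tR_{\max}}{1-\gamma}.$$

To use one value of $N$ throughout, replace $|G|$ by its upper bound $|G_0|+(t-1)|B|$.

Theorem 5.3 contains the main theorem of BHL. The error bound is identical. Their sample sizes are $\rho_N$ and $\rho_M$ evaluated at $\big(\epsilon/5,\ \tau/(2|A||B|t)\big)$, and Table 1 writes them out. There $\mathcal C_Z=\mathcal C_Z\big(\epsilon/(160D),N\big)$ is their covering number for the observation functions. Since $\mathcal C_Z\ge1$ and $P_{\max}\ge1$, any $N$ and $M$ that meet their conditions meet ours.

**Table 1.** Sample sizes required for the bound in Theorem 5.3.

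| | BHL | This paper |
|---|---|---|
| $N$ | $\dfrac{51200P_{\max}^2D^2}{\epsilon^2}\ln\dfrac{8\,\mathcal C_Z\lvert G\rvert\lvert A\rvert\lvert B\rvert t}{\tau}$ | $\dfrac{200P_{\max}^2D^2}{\epsilon^2}\ln\dfrac{2\lvert G\rvert\lvert B\rvert t}{\tau}$ |
| $M$ | $\dfrac{25P_{\max}^2D^2}{2\epsilon^2}\ln\dfrac{4\lvert A\rvert\lvert B\rvert t}{\tau}$ | $\dfrac{25D^2}{2\epsilon^2}\ln\dfrac{2\lvert A\rvert\lvert B\rvert t}{\tau}$ |
| $K$ | estimates treated as exact | any $K\ge1$, or exact values |

BHL's proof also shows along the way that the classifier is accurate at every observation. None of their three theorems states this, and we do not claim it.

## 6. Extensions

The following two remarks are not needed for the proof.

### 6.1. Irregular observation models

BHL define $\mathcal C_Z(\theta,N)$ as the number of open balls of radius $\theta$, in the distance $\frac1N\sum_i|x_i-y_i|$, needed to cover $\{(Z(s_i,a,o))_{i\le N}:o\in O\}$, maximized over $a$ and $s_1,\dots,s_N$.

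Take $S=(0,1]$ and $O=[0,1]$, and let $Z(s,a,o)$ be twice the $\lfloor1/s\rfloor$th binary digit of $o$, so that $P_{\max}=2$. For $s_i=1/i$, the set to be covered is $\{0,2\}^N$.

Let $\epsilon\le D$ and $\theta=\epsilon/(160D)$. Two points of this set in one ball differ in fewer than $\theta N$ coordinates. By Hoeffding's inequality, a ball therefore contains at most a fraction $e^{-2N(1/2-\theta)^2}\le e^{-N/4}$ of the set. Hence $\ln\mathcal C_Z\ge N/4$, and BHL's condition would force $N\ge51200N$. Theorem 5.3 applies to this model with a finite $N$.

### 6.2. Simulations of finite length

Suppose that each simulation stops after $L$ steps. Returns still lie in $[-D,D]$, and each changes by at most $\beta=\gamma^LD$. In the two applications of Lemma A.2, the means then shift by at most $\beta\,p(o|b,a)$ and $\beta$, respectively. Each integrated gap thus shifts by at most $2\beta$, and Theorems 5.2 and 5.3 hold with $\epsilon+4\beta$ in their conclusions.

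BHL's value of $N$ exceeds four times ours, which reduces the classifier's share of the error from $\epsilon/5$ to $\epsilon/10$. With their sample sizes, the original bound therefore holds unchanged once $\beta\le\epsilon/40$.

## 7. Conclusion

The convergence theorem for the GPG algorithm follows from a bound at one observation, integrated by convexity. The observation model enters the sample sizes only through the bound on its density, and a single simulation per sampled state and node suffices. The term $\delta_B$ is unaffected, so the guarantee still depends on how well $B$ covers the belief space.

## Notes

1. BHL print the assumption as $R\le R_{\max}$, but their proofs use the two-sided bound. They state the unit-cube assumption just after their Theorem 5.1, on which their Theorem 5.3 rests.
2. This freedom, also used by Pineau et al. (2006), matters for continuous states. If $\mathcal B$ consists of all densities on an interval, then $\delta_B=2$ for every finite $B$, and the bound is uninformative.

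## Appendix: Proofs

Apart from Jensen's inequality, Markov's inequality and Fubini's theorem, we use only the following result (Hoeffding, 1963, Theorem 2).

**Theorem A.1.** *Let $\bar Y$ be the average of $n$ independent random variables with values in an interval of length $\ell$. For every $u\ge0$,*

$$\Pr(\bar Y-\mathrm E\bar Y\ge u)\le e^{-2nu^2/\ell^2}.$$

Our one lemma bounds the integrated loss from choosing the empirically best option at each observation.

**Lemma A.2.** *Let $J$ be a finite set. For $1\le i\le n$, $o\in O$ and $j\in J$, let $X_i(o,j)\in[-c,c]$ be a random variable, jointly measurable in $o$ and the random outcome. Suppose that for each fixed $o$, the vectors $X_1(o,\cdot),\dots,X_n(o,\cdot)$ are independent with common mean $x(o,\cdot)$. Define*

$$\hat\jmath(o)=\arg\max_{j\in J}\sum_{i=1}^nX_i(o,j),\qquad \Delta(o,j)=\max_{j'\in J}x(o,j')-x(o,j),$$

*with ties broken in a fixed order. Then for every $\eta>0$,*

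$$\Pr\Big(\int_O\Delta(o,\hat\jmath(o))\,\mathrm do>\eta\Big)\le|J|\,e^{-n\eta^2/(8c^2)}.$$

*Proof.* Let $\varphi(u)=e^{nu^2/(8c^2)}$, which is convex and increasing for $u\ge0$. Fix $o$ and $j$, and let $j^*$ maximize $x(o,\cdot)$. The differences $X_i(o,j)-X_i(o,j^*)$ are independent, lie in $[-2c,2c]$, and have mean $-\Delta(o,j)$. If $\hat\jmath(o)=j$, their average is nonnegative. So Theorem A.1 gives

$$\Pr(\hat\jmath(o)=j)\le1/\varphi(\Delta(o,j)).$$

Since $\mathrm do$ has total mass one, Jensen's inequality and Fubini's theorem yield

$$\mathrm E\,\varphi\Big(\int_O\Delta(o,\hat\jmath(o))\,\mathrm do\Big)\le\int_O\sum_{j\in J}\Pr(\hat\jmath(o)=j)\,\varphi(\Delta(o,j))\,\mathrm do\le|J|.$$

By Markov's inequality, the probability in the lemma is at most $|J|/\varphi(\eta)$. □

*Proof (Theorem 5.1).* Apply Lemma A.2 with $J=G$, $n=N$, $c=P_{\max}D$, $\eta=\epsilon$, and

$$X_i(o,v)=Z(s_i,a,o)\,\hat\alpha_{v,i}.$$

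Different indices $i$ use independent states and simulations. For any $K$, and also for exact values, $\mathrm E(\hat\alpha_{v,i}\mid s_i)=\alpha_v(s_i)$. Hence $x(o,v)=V(b,a,o,v)$. By (4), $\hat\jmath=\kappa_a$. The loss (5) is thus $\gamma$ times the integral in the lemma, and $\gamma<1$. □

*Proof (Theorem 5.2).* The lower bound follows from (3) and (5). For the upper bound, let $a^*$ maximize $Q(b,a)$. This action does not depend on the samples. By Theorem 5.1,

$$HV_G(b)-\langle b,\alpha_{v_{a^*}}\rangle\le\epsilon/5,$$

except with probability at most $|G|\,e^{-N\epsilon^2/(200P_{\max}^2D^2)}\le\tau/2$.

Now condition on stage 1, which fixes all the candidates $v_a$. Apply Lemma A.2 with $J=A$, $n=M$, $c=D$ and $\eta=4\epsilon/5$, taking $X_i(o,a)$ to be the $i$th return of $v_a$ in stage 2. This variable does not depend on $o$ and has mean $\langle b,\alpha_{v_a}\rangle$. Therefore

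$$\langle b,\alpha_{v_{a^*}}\rangle-\langle b,\alpha_{v_{\hat a}}\rangle\le4\epsilon/5,$$

except with probability at most $|A|\,e^{-2M\epsilon^2/(25D^2)}\le\tau/2$. Adding the two inequalities completes the proof. □

*Proof (Theorem 5.3).* Apply Theorem 5.2 to each of the $|B|t$ backups, conditionally on the graph that it receives. By the union bound, all of them have error at most $\epsilon$ with probability at least $1-\tau$. Assume this event, and let

$$e_k=\sup_{b\in\mathcal B}\big(V^*(b)-V_k(b)\big)\in[0,2D].$$

Fix $k\in\{1,\dots,t\}$, a belief $b\in\mathcal B$, and a policy $\pi$ with first action $a$. Choose $b'\in B$ with $\|b-b'\|_1\le\delta_B$, and let $v$ be the node created at $b'$ in iteration $k$. Since $b'_{ao}\in\mathcal B$, we have $\langle b'_{ao},\alpha_{\pi_o}\rangle\le V_{k-1}(b'_{ao})+e_{k-1}$. Inserting this into (2) and comparing with (3) gives

$$\langle b',\alpha_\pi\rangle\le HV_{k-1}(b')+\gamma e_{k-1}\le\langle b',\alpha_v\rangle+\epsilon+\gamma e_{k-1}.$$

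As $v\in G_k$ and $|\alpha_\pi-\alpha_v|\le2D$, it follows that

$$\langle b,\alpha_\pi\rangle-V_k(b)\le\langle b,\alpha_\pi-\alpha_v\rangle\le\langle b',\alpha_\pi-\alpha_v\rangle+2D\delta_B\le\epsilon+2D\delta_B+\gamma e_{k-1}.$$

Taking the supremum over $\pi$ and $b$, we get $e_k\le\epsilon+2D\delta_B+\gamma e_{k-1}$. Since $e_0\le2D$,

$$e_t\le\frac{\epsilon+2D\delta_B}{1-\gamma}+2D\gamma^t.$$

With $D=R_{\max}/(1-\gamma)$, this is the stated upper bound. The lower bound holds because $V_t\le V^*$. □
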